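# Linear Network Coding for Linear Tasks on Acyclic Networks: A Dichotomy Between Rigidity and Two-Unicast-Z

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector linear codes on directed acyclic networks in which each destination demands a fixed linear function of independent sources and may know some of the sources in full. We classify all such tasks over a finite field. Call a task *rigid* if every first-order perturbation of its demand matrices can be undone by changes of basis at the terminals. For a rigid task, we prove a max-flow min-cut theorem whose cuts take subspaces as values. The linear capacity of every network is then attained by generic coding and is computable in polynomial time. For every other task, this bound is not tight, two-unicast-Z networks can be embedded in the task, and it is undecidable whether the linear capacity reaches a given rate. Thus two-unicast-Z is the only obstruction to computing linear capacity in this model. No claim is made about non-linear codes.

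## I. Introduction

For a few communication tasks, such as multicast, disjoint broadcast and two-level multicast, the capacity of every network is known [1], [2]. In each of them, the interior nodes may code at random and the terminals undo the result by linear algebra. Fahim and Cadambe [3] single out the two-unicast-Z network as the simplest unsolved multiple unicast scenario. They show that it inherits several difficulties of general networks, and they ask how far algebraic methods can decide feasibility for other networks.

In this paper, we determine exactly which linear tasks have a linear capacity that can be decided. The task is fixed and the acyclic network is the input. A task specifies a linear function of the sources for each destination, and side information consists of entire sources. This includes multiple unicast, multiple multicast, broadcast with arbitrary message sets, sum-networks and linear function computation. The dividing property is rigidity, which is tested by computing the rank of one matrix.

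Our first contribution is a capacity formula for rigid tasks. An ordinary cut labels each vertex by a subspace of a line. We allow subspaces of a larger space and show that the resulting bound on linear codes is tight. Our second contribution is an embedding of an arbitrary two-unicast-Z network into any task that is not rigid. Together they show, for instance, that delivering $f+g$ and $f+zg$ to two destinations is tractable, where $f(z)$ and $g(z)$ are polynomials of bounded degree held by two sources. Delivering $f+g$ to both destinations is undecidable.

Earlier classifications are narrower. Rasala Lehman and Lehman [4] sort message demands into broad families in which the number of terminals may grow. Appuswamy and Franceschetti [5] study which linear functions a single receiver can compute whenever an ordinary cut condition holds. Undecidability for unrestricted networks is due to Kühne and Yashfe [6] for approximate linear codes, and to Li [7] for general solvability. Reductions to particular tasks appear in [3] and [8]. Undecidability for two-unicast-Z itself is essentially a combination of [6] and [3], and we include a proof only to cover every fixed field.

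Our normal form is Belitskii's algorithm for matrix problems [9], [10], and its sparsity is related to Ringel's theorem on tree modules [11]. The new step is to make a network enforce this normal form, and to plant a two-unicast-Z instance at its first non-generic block. Our rank formula uses non-commutative rank [12], [13]; related linear and matrix versions of Menger's theorem are studied in [14]. Sun [15] connects distributed linear computation with the four subspace problem.

Section II gives the model and the main theorem, and Section III collects the algebra that we cite. Section IV treats rigid tasks. Sections V–VII treat the remaining tasks, and Section VIII concludes. Two proofs are deferred to the appendices.

## II. System Model

Throughout, $\mathbb F$ is a fixed finite field and $\mathbb K$ is its algebraic closure.

### A. Linear tasks

**Definition 2.1 (Linear task).** A task consists of nonempty finite sets $\mathcal S$ of sources and $\mathcal T$ of destinations, a set $\mathcal A\subseteq\mathcal S\times\mathcal T$ of *arrows*, a positive integer $d_v$ for each terminal $v$, and matrices
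$$M=(M_{ts})_{(s,t)\in\mathcal A},\qquad M_{ts}\in\mathbb F^{d_t\times d_s}.$$
Source $s$ holds an arbitrary vector $x_s\in\mathbb F^{d_s}$. Destination $t$ knows $x_s$ whenever $(s,t)\notin\mathcal A$, and it demands $\sum_{s:(s,t)\in\mathcal A}M_{ts}x_s$.

We assume that tasks are *reduced*: the matrices leaving each source are jointly injective, and those entering each destination are jointly surjective. For linear codes this loses nothing, since unused data can be set to zero and redundant demands can be dropped.

The two-unicast-Z task has two sources, two destinations and all $d_v=1$. Its three arrows carry $M_{11}=M_{22}=1$ and $M_{12}=0$.

### B. Linear capacity

A *network* $N$ is a directed acyclic multigraph of unit-capacity edges that contains the terminals. Sources have no incoming edges, and destinations have no outgoing edges.

At block length $n$, each edge carries a vector in $\mathbb K^n$. As in [2], the $n\times n$ local coding matrices determine a transfer matrix $H_{ts}$ from the edges leaving $s$ to the edges entering $t$. An $(m,n)$ *code* also has encoders $P_s$ and decoders $Q_t$ such that
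$$Q_tH_{ts}P_s=M_{ts}\otimes I_m\qquad\text{for all }(s,t)\in\mathcal A.\tag{1}$$
The *linear capacity* $C(N)$ is the supremum of $m/n$ over such codes.

**Remark 2.1.** A code over $\mathbb K$ lies in a finite extension of $\mathbb F$, so it yields a vector linear code over $\mathbb F$ of the same rate. Reversing all edges and transposing all matrices preserves (1). We call this operation *duality*.

### C. Rigidity

Let $\mathfrak m$ be the space of all tuples over $\mathbb K$ with the same shape as $M$, and let $\mathfrak g=\prod_v\mathbb K^{d_v\times d_v}$. For $g\in\mathfrak g$, write
$$(gM)_{ts}=g_tM_{ts},\qquad (Mg)_{ts}=M_{ts}g_s,\qquad [g,M]=gM-Mg.$$
For invertible $g$, the tuples $M$ and $gMg^{-1}$ are *equivalent*. Equivalent tasks have the same linear capacity.

**Definition 2.2 (Rigidity).** A tuple $M$ is *rigid* if the map $g\mapsto[g,M]$ from $\mathfrak g$ to $\mathfrak m$ is onto. Equivalently,
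$$\dim\{g:[g,M]=0\}=\sum_vd_v^2-\sum_{(s,t)\in\mathcal A}d_sd_t.\tag{2}$$

### D. The subspace cut bound

A *subspace cut* of dimension $w$ assigns a subspace $U_v\subseteq W=\mathbb K^w$ to every vertex. We require $U_s\subseteq U_t$ whenever destination $t$ knows source $s$. With $\delta(U,U')=\dim\big((U+U')/U'\big)$, its *cost* is
$$c(U)=\sum_{\text{edges }(u,v)}\delta(U_u,U_v).$$
For a tuple $H$ of any dimensions, let $H[U]$ be the block matrix whose $(t,s)$ block is the natural map $U_s\to W/U_t$ tensored with $H_{ts}$. These blocks vanish outside $\mathcal A$. The *demand* of the cut is $\rho(U)=\operatorname{rank}M[U]$. For $w=1$ we recover ordinary cuts.

**Theorem 2.1.** *Fix a reduced linear task $M$.*

*(a) If $M$ is rigid, there is an integer $w$ such that every network satisfies*
$$C(N)=\min\{c(U)/\rho(U):\ U\text{ has dimension at most }w,\ \rho(U)>0\}.\tag{3}$$
*At a suitable block length, this rate is attained with generic local coding matrices. It is computable in deterministic time polynomial in the size of $N$.*

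*(b) If $M$ is not rigid, then from any two-unicast-Z network $N_Z$ and positive integer $k$, given in unary, one can construct in polynomial time a network $N$ for $M$ and an integer $r$ such that*
$$C(N)\ge r\iff C(N_Z)\ge k.$$
*It is undecidable whether a given network for $M$ has linear capacity at least a given integer. Moreover, for some network, $C(N)$ is strictly below the infimum of $c(U)/\rho(U)$ over cuts of all dimensions.*

The table evaluates (2) for several tasks. Only the first has side information.

| Task | Left side | Right side | Rigid |
|---|---|---|---|
| Two-unicast-Z | $2$ | $1$ | no |
| $q$ destinations demand the sum of $p$ scalar sources | $1$ | $p+q-pq$ | iff $\min(p,q)=1$ |
| One source holds $(a,b)$; the demands are $a$, $a$ and $(a,b)$ | $3$ | $2$ | no |
| One source holds $q\ge2$ messages; destination $i$ demands all but the $i$-th | $q$ | $q$ | yes |
| Two sources hold $f,g$ of degree less than $e$; the demands are $f+g$ and $f+zg$ | $1$ | $1$ | yes |

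## III. Algebraic Background

A *representation* $X$ consists of finite-dimensional spaces $X_v$ at the terminals and maps $X_{ts}$ on the arrows. Write $\hom(X,H)$ for the dimension of the space of tuples $(\varphi_v)$ satisfying $H_{ts}\varphi_s=\varphi_tX_{ts}$.

The map in Definition 2.2 is the differential of $g\mapsto gMg^{-1}$. Hence the equivalence class of a rigid tuple is Zariski dense in $\mathfrak m$. If $M$ is rigid, then so is $M\otimes I_m$.

**Lemma 3.1.** *For each $M$ there is a finite set $\mathcal X$ of representations with the following property. If $H$ has the dimensions of $M\otimes I_m$, and $\hom(X,H)=\hom(X,M\otimes I_m)$ for all $X\in\mathcal X$, then $H$ is equivalent to $M\otimes I_m$.*

**Proof.** By Auslander–Reiten theory [16, Ch. V], each indecomposable representation $Y$ has a morphism $Y\to E$ through which exactly the morphisms out of $Y$ that are not split injections factor. Let $E'$ be its cokernel. The multiplicity of $Y$ as a summand of $H$ is then $\hom(Y,H)-\hom(E,H)+\hom(E',H)$. Let $\mathcal X$ contain $Y,E,E'$ for each indecomposable summand $Y$ of $M$. Then $M\otimes I_m$ is a summand of $H$, and their dimensions agree. ∎

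**Theorem 3.2 (Non-commutative rank [12], [13]).** *Let $A_0,\dots,A_l$ be matrices of the same size over a fixed finite subfield of $\mathbb K$. Let $\nu$ be the minimum of $\operatorname{codim}\mathcal U+\dim\sum_iA_i\mathcal U$ over subspaces $\mathcal U$ of the domain. Then $\operatorname{rank}\sum_iA_i\otimes B_i\le n\nu$ for all $B_i\in\mathbb K^{n\times n}$, with equality for some $n$ and some $B_i$. The value $\nu$ is computable in deterministic polynomial time.*

**Theorem 3.3 (Kharlampovich [17]; see [6, Sec. 2.7]).** *There is a finitely presented sofic group with undecidable word problem.*

We use soficity in the following form. For each word $\pi\ne1$ and each $\varepsilon>0$, the generators can be mapped to permutations of a finite set so that each relator moves at most an $\varepsilon$ fraction of the points, while $\pi$ moves at least a $1-\varepsilon$ fraction.

## IV. Achievability for Rigid Tasks

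We first state a rank formula that holds for every task.

**Lemma 4.1.** *Fix the subspaces of a cut $U$ at the terminals, and let $\gamma$ be the least cost of an extension to all vertices. Every transfer matrix at block length $n$ satisfies $\operatorname{rank}H[U]\le n\gamma$. Equality holds for generic local coding matrices when $n$ is a multiple of a suitable integer. For fixed terminal subspaces, $\gamma$ is computable in polynomial time.*

Appendix A contains the proof.

**Proof of Theorem 2.1(a).** By (1), the map $(M\otimes I_m)[U]$ factors through $H[U]$. Hence $m\rho(U)\le nc(U)$, which is the upper bound in (3).

For a representation $X$, put $W=\bigoplus_sX_s^*$ and $U^X_s=X_s^*$. Let $U^X_t$ be the row space of the concatenated matrix $(X_{ts})_{s:(s,t)\in\mathcal A}$, plus all $X_s^*$ with $(s,t)\notin\mathcal A$. A tuple $(\varphi_s)$ extends to a morphism $X\to H$ exactly when it lies in the kernel of $H[U^X]$. Therefore
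$$\hom(X,H)+\operatorname{rank}H[U^X]\quad\text{depends only on $X$ and the dimensions of $H$.}\tag{4}$$
Let $w$ be the largest $\dim W$ over the set $\mathcal X$ of Lemma 3.1.

Let $a,b$ be positive integers with $a/b$ at most the right side of (3). Construct $N^+$ as follows.

- Replace each edge of $N$ by $b$ parallel edges.
- Add new terminals $s^+$ and $t^+$, with $ad_s$ edges $s^+\to s$ and $ad_t$ edges $t\to t^+$.
- For $(s,t)\notin\mathcal A$, add $aw\sum_{s'}d_{s'}$ edges $s\to t$. These do not affect the transfer matrices on arrows.

Fix $X\in\mathcal X$ and give the new terminals the subspaces $U^X$. We claim that every extension $U$ costs at least $a\rho(U^X)$. If $U_s\not\subseteq U_t$ for some $(s,t)\notin\mathcal A$, the last family of edges already costs this much. Otherwise $U$ restricts to a subspace cut of $N$, so its cost in $N^+$ is at least
$$a\Big(\rho(U)+\sum_sd_s\,\delta(U^X_s,U_s)+\sum_td_t\,\delta(U_t,U^X_t)\Big).$$
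In $M[U^X]$, restrict the inputs to $U^X_s\cap U_s$ and reduce the outputs modulo $U^X_t+U_t$. The rank falls by at most the two sums above, and the resulting map factors through $M[U]$. This proves the claim.

By Lemma 4.1, for a suitable $n$, a generic transfer matrix $H$ of $N^+$ satisfies
$$\operatorname{rank}H[U^X]\ge\operatorname{rank}(M\otimes I_{an})[U^X]\qquad\text{for all }X\in\mathcal X.$$
The reverse inequality holds because the class of $M\otimes I_{an}$ is dense and the rank is constant on it. By (4) and Lemma 3.1, $H$ is equivalent to $M\otimes I_{an}$. This gives an $(an,bn)$ code on $N$ and proves (3).

The argument also shows that $a/b\le C(N)$ if and only if each of the $|\mathcal X|$ minimum costs in $N^+$ is at least $a\rho(U^X)$. Lemma 4.1 tests this in polynomial time. The fractions in (3) have bounded denominators, and their numerators are at most $w$ times the number of edges. Testing all of them computes $C(N)$. ∎

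## V. Undecidability for Two-Unicast-Z Networks

Capacity involves codes that only approach a rate. We treat them by working over rings in which matrices of negligible rank are zero.

**Definition 5.1 (Test ring).** Fix a non-principal ultrafilter on the positive integers. For a sequence of matrices $A_l\in\mathbb K^{n_l\times n_l}$, let $\operatorname{rk}A$ be the limit of $\operatorname{rank}(A_l)/n_l$ along the ultrafilter. A *test ring* is a quotient
$$\mathcal R=\Big(\prod_l\mathbb K^{n_l\times n_l}\Big)\Big/\{A:\operatorname{rk}A=0\}.$$

The function $\operatorname{rk}$ extends to matrices over $\mathcal R$ and obeys the usual rank inequalities. It vanishes only at zero, and square matrices of full rank are invertible. We call a matrix *injective* or *surjective* when it has full column or row rank.

**Lemma 5.1.** *Suppose that every terminal $v$ of $N$ has exactly $rd_v$ edges. Then $C(N)\ge r$ if and only if, over some test ring, some choice of local coefficients makes $H$ equivalent to $M\otimes I_r$.*

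**Proof.** Take codes with $m\le rn$ and $m/n\to r$, and pad their encoders and decoders with zeros to make them square. Over the associated test ring, (1) becomes $QHP=M\otimes I_r$. Since $M$ is reduced, each $P_s$ is injective and each $Q_t$ is surjective. They are therefore invertible.

Conversely, lift an equivalence to matrices. Along the ultrafilter, $QHP-M\otimes I_{rn}$ consists of a fixed number of $rn\times rn$ blocks of rank $o(n)$. Restrict every source coordinate to the common kernel of these blocks. This gives an $(rn-o(n),n)$ code. ∎

Given $N_Z$ and $k$, form a network $B$ by attaching $k$ input edges to each source and $k$ output edges to each destination. Supply the side information through $k$ new edges from source 1 to destination 2. Write the transfer matrix of $B$ as
$$T=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix},$$
where $T_{12}$ is the interference from source 2 at destination 1.

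Call $B$ *solvable* if, over some test ring, it admits invertible $T_{11},T_{22}$ and $T_{12}=0$. By Lemma 5.1, this is equivalent to $C(N_Z)\ge k$. If $B$ is solvable, its two destinations can further arrange that $T=I$.

**Lemma 5.2.** *It is undecidable whether $B$ is solvable.*

Appendix B contains the proof. We also need a variant in which a prescribed amount of interference is allowed.

**Lemma 5.3.** *Let $F\in\mathbb K^{e_1\times e_2}$ have rank $\sigma<\min(e_1,e_2)$. From $B$ one can construct a network $G$, with $ke_l$ input edges and $ke_l$ output edges for session $l\in\{1,2\}$, whose transfer matrices $T$ have these properties.*

*(i) If $B$ is solvable, then $G$ realizes $T_{11}=I$, $T_{22}=I$, $T_{21}=0$ and $T_{12}=F\otimes I_k$.*

*(ii) Suppose that $G$ realizes a matrix for which $(T_{11}\ \ T_{12})$ is surjective, $\binom{T_{12}}{T_{22}}$ is injective and $\operatorname{rk}T_{12}\le\sigma k$. Then $B$ is solvable.*

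**Proof.** Each session has one entry vertex and one exit vertex. Between these, place the following parts in parallel:

- one copy of $B$;
- $\sigma k$ *cells*, each consisting of one edge whose tail has an edge from each entry and whose head has an edge to each exit;
- $(e_l-\sigma-1)k$ direct edges for session $l$.

Add $ke_1$ edges from entry 1 to exit 2.

For (i), choose bases at the entries and exits in which $F$ is a partial identity. Let $B$ realize $I$, and let each cell carry the sum of its inputs. Exit 2 subtracts the contribution of session 1.

For (ii), the square matrices applied at entry 2 and at exit 1 must be invertible. Each parallel part is then injective on its session-2 inputs and surjective onto its session-1 outputs. In a cell, this makes the coefficient from entry 2 to exit 1 a unit. Hence $\operatorname{rk}T_{12}$ equals $\sigma k$ plus the rank of the interference in $B$. That interference is therefore zero, and the two diagonal blocks of $B$ are invertible. ∎

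## VI. Decomposition of the Task Matrices

We now bring $M$ to a sparse form one block at a time. The procedure is Belitskii's [9], [10], stopped at its first non-generic step. We prove the properties that we need.

### A. The procedure

A *state* divides the coordinates at each terminal into consecutive intervals, called *bundles*. Each $M_{ts}$ thereby becomes a block matrix. The state also groups the bundles into *classes*, with equal bundle sizes within a class, and specifies a set $\mathcal P$ of *settled* blocks. Define
$$\mathfrak n=\{X\in\mathfrak m:X\text{ vanishes on }\mathcal P\},\qquad\Lambda=\{g\in\mathfrak g:[g,M]\in\mathfrak n\}.$$
Let $D\subseteq\mathfrak g$ consist of the block diagonal elements whose blocks are equal within each class. We maintain three conditions.

- **(S1)** Within an arrow, every block below or to the left of a settled block is settled.
- **(S2)** Each settled block of $M$ is zero, or is an identity matrix joining two bundles of one class.
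- **(S3)** Every element of $\Lambda$ is block upper triangular, with diagonal part in $D$.

By (S1), $\mathfrak n$ is stable under multiplication by block upper triangular matrices on either side. Hence $\Lambda$ is an algebra. By (S2), $D$ commutes with the settled part of $M$. Therefore $\Lambda=D\oplus\mathfrak r$, where $\mathfrak r$ is its strictly upper triangular part. Conjugating $M$ by a unit of $\Lambda$ changes neither $\Lambda$ nor the settled blocks.

Initially each terminal is one bundle and one class, and $\mathcal P$ is empty. At each step, choose an unsettled block $b=(i,j)$, with row bundle $i$ and column bundle $j$, whose addition to $\mathcal P$ preserves (S1). For $g=g^0+\eta\in D\oplus\mathfrak r$,
$$[g,M]_b=g^0_iM_b-M_bg^0_j+\psi(\eta),\qquad\text{where }\psi(\eta)=[\eta,M]_b.\tag{5}$$
The map $\psi$ involves only settled blocks of $M$. Its image is therefore stable under left and right multiplication by $D$, so $\psi$ is zero or onto. There are three possibilities.

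1. **$\psi$ is onto.** Conjugation by $1+\eta$ adds $\psi(\eta)$ to $M_b$. Use it to make $M_b=0$, and settle $b$.
2. **$\psi=0$, the classes of $i$ and $j$ differ, and $M_b$ has full rank.** Conjugate by $D$ so that $M_b$ is $(0\ \ I)$ or $\binom I0$. If $M_b$ is not square, split all bundles in the class of the longer side accordingly, forming two classes. Merge the two classes joined by $I$, and settle $b$.
3. **Otherwise, halt at $b$.**

Steps 1 and 2 preserve (S1) and (S2), and they can only shrink $\Lambda$. In Step 2, the new relation $g^0_iM_b=M_bg^0_j$ gives (S3) for the refined bundles. Since $\Lambda$ only shrinks, later conjugations leave all earlier states valid.

The map (5) is onto in Steps 1 and 2. It is not onto at a halt, since $M_b$ then lacks full rank or (5) is a commutator.

**Lemma 6.1.** *Applied to the blocks in a set $\mathcal Q$ of arrows, the procedure settles all of them if and only if the restriction $M|_{\mathcal Q}$ is rigid.*

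**Proof.** If every map (5) is onto, we can solve $[g,M]=X$ on $\mathcal Q$ one block at a time. Conversely, suppose that $M|_{\mathcal Q}$ is rigid. For any $X$ supported on $b$, some $g\in\mathfrak g$ has $[g,M]=X$ on $\mathcal Q$. This $g$ lies in $\Lambda$, so (5) is onto. ∎

### B. Consequences of the decomposition

A network can force a transfer block to be zero, but it cannot force one to be an identity. The next lemma shows that the zeros suffice.

Here entries are $r\times r$ matrices over a test ring $\mathcal R$. We write $M$ for $M\otimes I_r$, and keep the names $\mathfrak n,\Lambda,D$ after extending scalars in this way. A tuple $H$ *fits* if it vanishes on every settled block on which $M$ vanishes.

**Lemma 6.2.** *Suppose that the procedure halts at $b=(i,j)$, and that $H$ fits and is equivalent to $M$. Then there is an invertible block diagonal $\Delta$ such that $H'=\Delta H\Delta^{-1}$ has the following properties.*

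*(a) $H'$ agrees with $M$ on all settled blocks.*

*(b) $\operatorname{rk}H'_b=\operatorname{rk}M_b$. If $i$ and $j$ lie in one class, then $H'_b$ is similar to $M_b$.*

*If the nonzero settled blocks of $H$ are diagonal over $\mathcal R$, then $\Delta$ can be taken diagonal over $\mathcal R$.*

**Proof.** Write $Hh=hM$ with $h$ invertible. We follow the procedure, maintaining $H-M\in\mathfrak n$ and $h\in\Lambda$ for the current state. Both hold initially. Let $b=(i,j)$ denote the current block, and write $h=h^0+\eta$. The matrix $h^0$ is invertible. From $(H-M)h=[h,M]$ and (5),
$$H_bh^0_j=h^0_iM_b+\psi(\eta).\tag{6}$$

In Step 1, $H_b=0=M_b$ because $H$ fits. In Step 2, fitting gives $H_b=(0\ \ \Theta)$ or $\binom\Theta0$, where $\Theta$ is block diagonal for the final bundles. By (6), $\Theta$ is invertible. Choose $u\in D$ that acts as $\Theta^{\pm1}$ on the class of the shorter side, and as the identity elsewhere, so that $(uHu^{-1})_b=M_b$. Replace $(H,h)$ by $(uHu^{-1},uh)$. All bundles of a class are later subdivided in the same way. Hence $u$ is block diagonal for the final bundles, and $H$ still fits.

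In either step, $H-M$ now lies in the new $\mathfrak n$. So does $[h,M]=(H-M)h$, and therefore $h$ lies in the new $\Lambda$.

Let $\Delta$ be the product of the matrices $u$. This proves (a) and the last assertion. At the halt, (6) with $\psi=0$ gives (b). ∎

## VII. Embedding Two-Unicast-Z in Non-Rigid Tasks

This section proves Theorem 2.1(b). Choose a minimal set $\mathcal Q$ of arrows on which $M$ is not rigid, and an arrow $a=(s,t)\in\mathcal Q$. Apply the procedure first to $\mathcal Q\setminus\{a\}$ and then to $a$. By Lemma 6.1, it halts at a block $b=(i,j)$ of $M_a$.

All our networks are modifications of the following network $N_0$. Each terminal $v$ has $rd_v$ edges, each joining it to a separate vertex called a *port*. There is an edge from a source port to a destination port for each nonzero entry of $M\otimes I_r$. Every transfer matrix of $N_0$ fits. When we conjugate $M$ further below, $N_0$ refers to the resulting matrices.

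By Lemma 5.1, it suffices to modify $N_0$ so that it realizes a tuple equivalent to $M$ exactly when $B$ is solvable.

### A. The halting block has full rank

In this case $i$ and $j$ lie in one class, and $M_b$ is invertible. Let $f$ be its minimal polynomial and $e=\deg f$. After conjugating by $D$, we may assume that $M_b$ has the companion matrix of $f$ as a direct summand. This summand has ones on its subdiagonal and $-f(0)\ne0$ in its upper right corner.

Take $r=2k$, and replace the $r$ edges representing this corner entry by $B$. If $B$ is solvable, it realizes $I$, so the network realizes $M$.

Conversely, suppose that the network realizes a tuple equivalent to $M$. By Lemma 6.2, after a diagonal rescaling, its block $b$ is annihilated by $f$. In the companion summand, the subdiagonal entries are diagonal matrices $S_1,\dots,S_{e-1}$. The corner entry $\widetilde T$ is a diagonal rescaling of the transfer matrix of $B$. The upper left entry of the equation $f(H'_b)=0$ reads
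$$\widetilde T\,S_{e-1}\cdots S_1+f(0)I=0.$$
Thus $\widetilde T$ is invertible and diagonal, and $B$ is solvable.

### B. The halting block does not have full rank

Take $r=k$, and let $G$ be the network of Lemma 5.3 with $F=M_b$. Let $\Sigma$ be a set of source bundles other than $j$, on each of which $M$ has a nonzero block in row $i$. We specify $\Sigma$ below. Insert $G$ into $N_0$ as follows.

- Delete the edges from the ports of $\Sigma$ and of $j$ to the ports of $i$.
- Feed the session-1 inputs of $G$ from a new vertex that receives all ports of $\Sigma$. Connect the session-1 outputs to the ports of $i$.
- Feed the session-2 inputs from the ports of $j$. Move every other edge leaving a port of $j$ to the head of the corresponding session-2 output.

The result is acyclic. If $B$ is solvable, it realizes $M$ by Lemma 5.3(i).

For the converse, suppose that it realizes a tuple $H$ equivalent to $M$, with $G$ realizing $T$. We verify the three hypotheses of Lemma 5.3(ii). The difficulty is that $T_{21}$ can create nonzero entries in settled blocks, so $H$ need not fit. The choice of $\Sigma$ will make these entries harmless.

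Let $O$ be the stack of the matrices of $\mathcal Q\setminus\{a\}$ that leave $s$. Let $E$ be the concatenation of those that enter $t$. Put $J_0=\ker O$.

When the procedure reaches $a$, every linear map $\mathbb K^{d_s}\to J_0$, extended by zero, belongs to $\Lambda$. By (S3), $J_0$ lies in the first bundle of $s$. Since $J_0$ is $D$-invariant, it is that bundle or zero. Dually, the image of $E$ is spanned by the coordinates outside a set $I_0$, which is the last bundle of $t$ or is empty. At all later steps, $J_0$ and $I_0$ are unions of bundles.

At least one of the following holds:

1. $i\subseteq I_0$ and $j\subseteq J_0$;
2. $j\not\subseteq J_0$, and either $i\subseteq I_0$ or $M_a$ is surjective;
3. $i\not\subseteq I_0$, and either $j\subseteq J_0$ or $M_a$ is injective.

Indeed, if $i\not\subseteq I_0$ and $j\not\subseteq J_0$, then $\mathcal Q\ne\{a\}$. So $M_a$ alone is rigid and has full rank.

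Duality, together with reversal of the coordinate order, takes a run of the procedure to a run for the dual task. It exchanges Cases 2 and 3. We therefore treat Cases 1 and 2; in Case 3, we construct the network for the dual task and reverse it.

**Case 1.** Here $i=I_0$ and $j=J_0$. Let $\Sigma$ contain every source bundle other than $j$ that has a nonzero block in row $i$.

The ports of $i$ then receive only from $G$, and the ports of $j$ transmit only to $G$. Since $M$ is reduced, $(T_{11}\ \ T_{12})$ is surjective and $\binom{T_{12}}{T_{22}}$ is injective.

The ranks of
$$O,\qquad E,\qquad\begin{pmatrix}O&0\\M_a&E\end{pmatrix}$$
are invariant under equivalence. The counterpart of $O$ in $H$ vanishes on the columns $J_0$, and the counterpart of $E$ vanishes on the rows $I_0$, because the network has no corresponding paths. By invariance, they are respectively injective on the other columns and surjective onto the other rows.

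For both $M$ and $H$, the third rank is therefore the sum of the first two and the rank of block $b$. Since $H_b=T_{12}$, we obtain $\operatorname{rk}T_{12}=\sigma k$. Lemma 5.3(ii) shows that $B$ is solvable.

**Case 2.** We proceed in three steps.

*Step 1: creating further zeros in $M$.* For a row bundle $i'$ at or below $i$, let $J(i')$ consist of the vectors in $J_0$ whose image under $M_a$ vanishes in all rows below $i'$. The blocks of $M_a$ in these rows and in the columns $J_0$ are settled. Hence the image of $J(i')$ in bundle $i'$ is $D$-invariant, so it is zero or the whole bundle. In the latter case, call $i'$ a *pivot*.

Suppose that $i'$ is a pivot and that $(i',j')$ is unsettled, with $j'$ outside $J_0$. Any linear map $\eta$ from bundle $j'$ into $J(i')$ belongs to $\mathfrak r$. Indeed, $O\eta=0$, and $M_a\eta$ is supported in column $j'$ at or above row $i'$. Moreover, the $(i',j')$ block of $M_a\eta$ can be chosen arbitrarily. This has three consequences.

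- Row $i$ is not a pivot, because $\psi=0$ at $b$.
- Every settled block of a pivot row outside $J_0$ is zero. Subdividing a non-pivot produces only non-pivots, so the row belonged to a pivot when the block was settled. The map $\psi$ was then onto.
- The unsettled blocks of the pivot rows can be made zero by conjugating with elements $1+\eta$, working upward from the lowest pivot. This changes neither the settled blocks nor $M_b$.

Perform these conjugations before building the network, and let $\Pi$ be the union of the pivots. Then $M_a$ vanishes on the rows $\Pi$ outside the columns $J_0$. Its submatrix on the columns $J_0$ and the rows at or below $i$ has rank $|\Pi|$.

Let $\Sigma$ consist of the bundles of $s$ outside $J_0$, other than $j$, that have a nonzero block in row $i$.

*Step 2: removing the effect of $T_{21}$.* Let $x$ be the signal at the ports of $s$. The session-1 input of $G$ is $Ax$, where $A$ is supported on $\Sigma$. Outside row $i$, the network sees the signal $x'=\Psi x$, which agrees with $x$ except that
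$$x'_j=T_{21}Ax+T_{22}x_j.$$
Neither $j$ nor $\Sigma$ meets $J_0$, so $\Psi=I_{J_0}\oplus\Psi_1$. The counterpart of $O$ in $H$ factors through $\Psi_1$ and has rank $k(d_s-\dim J_0)$. Hence $\Psi_1$ is invertible, and so is $T_{22}$.

We may therefore use $x'$ as coordinates at $s$, which gives an equivalent tuple $\widetilde H$. In these coordinates, the session-1 output of $G$ is
$$(T_{11}-T_{12}T_{22}^{-1}T_{21})Ax'+T_{12}T_{22}^{-1}x'_j.\tag{7}$$
Thus $\widetilde H$ vanishes on every block other than $b$ on which $M$ vanishes, and in particular it fits. Lemma 6.2(b) gives $\operatorname{rk}T_{12}=\sigma k$. The injectivity hypothesis holds because $T_{22}$ is invertible.

*Step 3: surjectivity.* We first show that the rows of $\widetilde H_a$ at or below $i$ are independent. This is clear if $M_a$ is surjective. Otherwise $i\subseteq I_0$.

Since $j\not\subseteq J_0$, another arrow of $\mathcal Q$ leaves $s$. The arrows of $\mathcal Q$ entering $t$ thus form a proper subset, on which $M$ is rigid. By density, $(M_a\ \ E)$ has full rank. If it were injective, every matrix on $a$ could be written as $g_tM_a$ with $g_tE=0$. Together with rigidity on $\mathcal Q\setminus\{a\}$, this would make $M|_{\mathcal Q}$ rigid.

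Hence $(M_a\ \ E)$ is surjective, and so is its counterpart in $\widetilde H$. The counterpart of $E$ vanishes on $I_0$, so the rows $I_0$ of $\widetilde H_a$ are independent, as required.

By Lemma 6.2(a), the submatrix of $\widetilde H_a$ on the columns $J_0$ and the rows at or below $i$ has rank $k|\Pi|$. The rows $\Pi$ are independent and supported on $J_0$, so they account for all of this rank. Consequently, the part of row $i$ outside $J_0$ has full row rank. That part is (7), which factors through $(T_{11}\ \ T_{12})$. This matrix is therefore surjective, and Lemma 5.3(ii) shows that $B$ is solvable.

### C. Completing the proof of Theorem 2.1(b)

The decomposition depends only on the fixed task, so each construction takes polynomial time. This proves the reduction, and Lemma 5.2 gives undecidability.

For the last assertion, let $k=1$ and let $N_Z$ be a single cell as in Lemma 5.3. Then $B$ is not solvable, so $C(N)<r$. However, for every $\varepsilon\ne0$, the shared edge can carry $x_1+\varepsilon x_2$. Thus $B$ realizes $\left(\begin{smallmatrix}1&\varepsilon\\0&1\end{smallmatrix}\right)$, and $N$ realizes $M\otimes I_r+\varepsilon X$ for a fixed tuple $X$.

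For any subspace cut $U$, Lemma 4.1 gives
$$\operatorname{rank}\,(M\otimes I_r+\varepsilon X)[U]\le c(U)\qquad\text{for all }\varepsilon\ne0.$$
This is a Zariski closed condition, so it also holds at $\varepsilon=0$. Hence $r\rho(U)\le c(U)$ for every subspace cut, although $C(N)<r$. ∎

## VIII. Conclusion and Open Questions

For vector linear codes on acyclic networks, rigidity determines the behavior of a linear task. A rigid task has a max-flow min-cut theorem, optimal generic codes and a polynomial-time capacity algorithm. Every other task simulates two-unicast-Z, so no algorithm, algebraic or otherwise, decides which rates are at most its linear capacity.

Two questions are not addressed here. The first is to determine the rigid tasks for which (3) also bounds non-linear codes. The second concerns destinations that know only part of a source, and sources that share data. In those models the acceptable transfer matrices need not form a single equivalence class, and a different criterion may be needed.

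## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[2] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

[3] M. Fahim and V. R. Cadambe, "Linear network coding for two-unicast-Z networks: A commutative algebraic perspective and fundamental limits," arXiv:1705.02704.

[4] A. Rasala Lehman and E. Lehman, "Complexity classification of network information flow problems," *Proc. SODA*, 2004.

[5] R. Appuswamy and M. Franceschetti, "Computing linear functions by linear coding over networks," *IEEE Trans. Inf. Theory*, 2014.

[6] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[7] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

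[8] S. Kamath, V. Anantharam, D. Tse, and C.-C. Wang, "The two-unicast problem," arXiv:1506.01105.

[9] G. Belitskii, "Normal forms in matrix spaces," *Integral Equations Operator Theory*, 2000.

[10] V. V. Sergeichuk, "Canonical matrices for linear matrix problems," *Linear Algebra Appl.*, 2000.

[11] C. M. Ringel, "Exceptional modules are tree modules," *Linear Algebra Appl.*, 1998.

[12] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, 2004.

[13] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time," arXiv:1512.03531.

[14] N. Weaver, "Linear and matrix generalizations of some combinatorial min-max theorems," arXiv:2605.30048.

[15] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023.

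[16] M. Auslander, I. Reiten, and S. O. Smalø, *Representation Theory of Artin Algebras*. Cambridge Univ. Press, 1995.

[17] O. Kharlampovich, "A finitely presented solvable group with unsolvable word problem," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1981.

[18] R. Dougherty, C. Freiling, and K. Zeger, "Linear network codes and systems of polynomial equations," *IEEE Trans. Inf. Theory*, 2008.

## Appendix A: Proof of Lemma 4.1

Let $\mathcal E$ be the edge set and $w=\dim W$. Introduce a variable $z_e\in W$ for every edge, and a variable $x_e\in U_s$ for every edge leaving a source $s$. Consider the linear map $L$ with the following outputs:

- $z_e-x_e$ for each edge leaving a source;
- $z_e-\sum_{e'}\beta_{e',e}z_{e'}$ for every other edge, where $e'$ ranges over the edges entering the tail of $e$;
- $z_e\bmod U_t$ for each edge entering a destination $t$.

Write $L=A_0+\sum\beta_{e',e}A_{e',e}$. If $n\times n$ matrices are substituted for the $\beta_{e',e}$, elimination in topological order gives
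$$\operatorname{rank}L=nw|\mathcal E|+\operatorname{rank}H[U].$$
We show that the number $\nu$ in Theorem 3.2 is $w|\mathcal E|+\gamma$.

Given subspaces $U_v$ at the interior vertices, let $\mathcal U'$ be the subspace of the domain defined by $z_e\in U_v$ for all edges $e$ entering an interior vertex $v$. Let $\mathcal N$ be the subspace of the codomain with component $U_u$ on each edge leaving an interior vertex $u$, and zero elsewhere. Then
$$\operatorname{codim}\mathcal U'+\dim(\mathcal N+A_0\mathcal U')=w|\mathcal E|+c(U).\tag{8}$$
To see this, note that the left side splits over the edges $(u,v)$. If $v$ is interior, the edge contributes $w-\dim U_v+\dim(U_u+U_v)$. If $v$ is a destination, it contributes the dimension of
$$\{(z-x,\ z\bmod U_v):z\in W,\ x\in U_u\}.$$
Both quantities equal $w+\delta(U_u,U_v)$.

Every $A_{e',e}$ maps $\mathcal U'$ into $\mathcal N$. Hence (8) gives $\nu\le w|\mathcal E|+\gamma$.

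Conversely, take any subspace $\mathcal U$ of the domain. For each interior $v$, let $U_v$ be the sum of the projections of $\mathcal U$ to the variables $z_e$ entering $v$. Then $\mathcal U\subseteq\mathcal U'$ and $\sum A_{e',e}\mathcal U=\mathcal N$. With $\mathcal N$ fixed, enlarging $\mathcal U$ to $\mathcal U'$ cannot increase $\operatorname{codim}\mathcal U+\dim(\mathcal N+A_0\mathcal U)$. Thus (8) gives the opposite inequality.

Theorem 3.2 now gives the upper bound and the algorithm. In a substitution of maximum rank, the matrix multiplying $A_0$ may be taken invertible and then normalized to $I$. Direct sums extend equality to multiples of that block length. Since maximum rank is an open condition, equality holds generically. ∎

## Appendix B: Proof of Lemma 5.2

The use of Theorem 3.3 follows [6]. The encoding of equations is a von Staudt construction, as in [6] and [18]. The last step adapts the cancellation gadget of [3] and [8].

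*From words to equations.* Fix the group of Theorem 3.3 and a word $\pi$. Introduce ring variables for the generators and their inverses. Impose the inverse relations, the group relations and, with four new variables,
$$p_1(\pi-1)q_1+p_2(\pi-1)q_2=1.\tag{9}$$
If $\pi=1$ in the group, no test ring contains a solution. If $\pi\ne1$, the approximating permutation matrices satisfy the relations in a test ring, with $\operatorname{rk}(\pi-1)\ge1/2$. Equation (9) can then be satisfied too.

Using auxiliary variables and the constants $0,1$, write every equation in the form $a=b+cd$. For every variable or constant $x$, include $x=0+x\cdot1$ and $x=0+1\cdot x$.

*From equations to checks.* Start with four indeterminates $y_0,\dots,y_3$, regarded as *wires*. Each new wire is chosen freely in the left span $\langle\cdot\rangle$ of specified earlier wires. A *check* requires some $y_l$ to lie in the span of a specified list of wires.

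Suppose that a wire $\omega$ has a unit coefficient on $y_1$, and that neither $\omega$ nor a list $\mathcal L$ involves $y_0$. To enforce $\omega\in\langle\mathcal L\rangle$, create $\omega'\in\langle\omega,y_0\rangle$ and impose the checks
$$y_1\in\langle\omega',y_0,y_2,y_3\rangle,\qquad y_0\in\langle\omega',\mathcal L\rangle.$$
The first makes the coefficient of $\omega$ in $\omega'$ a unit, and the second then gives the containment. Conversely, if the containment holds, $\omega'=\omega+y_0$ passes both checks.

For each variable or constant $x$, create wires $A_x\in\langle y_1,y_2\rangle$, $B_x\in\langle y_1,y_3\rangle$ and $C_x\in\langle y_3,y_2\rangle$. Impose the checks
$$y_1\in\langle A_x,y_2\rangle,\qquad y_1\in\langle B_x,y_3\rangle,\qquad y_3\in\langle C_x,y_2\rangle.$$
Up to unit factors, these wires are
$$A_x=y_1+\alpha_xy_2,\qquad B_x=y_1+\beta_xy_3,\qquad C_x=y_3-\gamma_xy_2.$$
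Take $A_0=y_1$, so that $\alpha_0=0$. Add the check $y_2\in\langle A_1,y_1\rangle$, so that $\alpha_1$ is a unit.

For each equation $a=b+cd$, create $\omega\in\langle A_b,y_3\rangle$ with the check $y_1\in\langle\omega,y_2,y_3\rangle$. Enforce $\omega\in\langle B_c,y_2\rangle$ and $A_a\in\langle\omega,C_d\rangle$. This is possible exactly when
$$\alpha_a=\alpha_b+\beta_c\gamma_d.$$
In particular, $\alpha_x=\beta_x\gamma_1=\beta_1\gamma_x$, and so $\beta_c\gamma_d=\alpha_c\alpha_1^{-1}\alpha_d$. Hence $x\mapsto\alpha_x\alpha_1^{-1}$ solves the equations. Conversely, a solution passes all checks with $\alpha_x=\beta_x=\gamma_x=x$.

*From checks to a two-unicast-Z network.* Let $k\ge4$ be the number of checks. Source 2 emits $y_0,\dots,y_3$ and has $k-4$ further edges directly to destination 2. Each wire is an edge whose tail is fed by its specified earlier wires.

For each $l$, a path leads from $y_l$ to destination 2. It contains one edge $f_c$ for every check $c$ that demands $y_l$. Source 1 sends one edge to the tail of each $f_c$. A vertex fed by $f_c$ and by the list of $c$ sends one edge to destination 1.

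If all checks hold, let each $f_c$ carry the sum of its inputs, and use the list of $c$ to cancel $y_l$. Destination 1 receives a unitriangular transform of its message. Destination 2 decodes with its side information. Thus $B$ is solvable.

Conversely, suppose that $B$ is solvable. The square coding matrices at source 2 and destination 1 are invertible, so we may treat the $y_l$ as indeterminates. Set the input of source 1 to zero. Since $T_{22}$ is invertible, each $f_c$ then carries a unit multiple of its $y_l$. Since $T_{11}$ is invertible, $f_c$ has a unit coefficient on its edge to destination 1. Finally, $T_{12}=0$ makes that edge carry zero. Hence $y_l$ lies in the span of the list of $c$, and every check holds.

Therefore $B$ is solvable if and only if $\pi\ne1$, which is undecidable by Theorem 3.3. ∎
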